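# Bandits with Multi-Attribute Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with ranking feedback, the learner sees only the order of the arms' empirical means. Maran et al. [2024] obtained $\tilde O(\sqrt T)$ regret in this model, which suggests that numerical feedback does not improve the worst-case rate. We show that this depends on the outcomes being scalar. We let each pull produce $d$ attributes, and we rank the arms by an unknown monotone utility of their empirical mean vectors. If the scores are revealed, regret $\tilde O(\sqrt{nT})$ is achievable with $n$ arms for every $d$. If only their ranking is revealed, the minimax regret is, up to logarithmic factors,
$$\sqrt{nT}\ \text{ for } d=1,\qquad n^{3/7}T^{4/7}\ \text{ for } d=2,\qquad n^{1/3}T^{2/3}\ \text{ for } d\ge3 .$$
The upper bounds use only the top-ranked arm. The lower bounds hold with the full ranking and a known utility. The exponent $4/7$ comes from a Beurling-type inequality, which we prove uniformly over planar random walks with bounded steps. We also find the exact trade-off between instance-dependent and instance-independent exponents. For Gaussian attributes and the max-min utility, we express the regret exponent through a Dirichlet eigenvalue.

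## 1 Introduction

Maran et al. [2024] introduced *bandits with ranking feedback* to ask how much a learner needs numerical rewards. An evaluator remembers the outcomes of past pulls and reports only how the arms compare. Explore-then-commit gives regret of order $T^{2/3}$. Maran et al. showed that the history of the ranking carries more information than its current state, and they used it to obtain regret $\tilde O(n^4\sqrt T)$ for Gaussian rewards.

In their model, the evaluator experiences one number per pull. A main reason to ask people for rankings, however, is that their experience has several aspects. A match has to suit both partners, and a service has to be both fast and reliable. The evaluator can say which option has served them better overall, and strength in one aspect need not make up for weakness in another. We determine how well one can learn from such an evaluator.

**Original contributions.** We find the minimax regret for every number $d$ of attributes, in both $n$ and $T$, up to logarithmic factors (Theorem 1).

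- With one attribute, rankings are as good as numbers.
- With two attributes, rankings are polynomially worse than numbers, but their history still helps. The rate is $n^{3/7}T^{4/7}$.
- With three or more attributes, no algorithm improves polynomially on explore-then-commit.

The three rates share one cause: the regret depends on how long the score of the best arm can stay below its true value. We measure this by a *recovery exponent* $p$ and give an algorithm with regret exponent $2/(3+p)$ for general score sequences (Theorem 2). For monotone utilities, recovery is ensured once a random walk enters an orthant. The hard case is the plane, where the estimate must cover degenerate and skewed step distributions (Theorem 3).

The same tools show that convex or smooth utilities allow regret $\tilde O(\sqrt{nT})$ in any dimension (Corollary 1). They also give the exact trade-off between the two kinds of regret bounds (Corollary 2), and a continuum of minimax exponents for Gaussian outcomes (Theorem 4).

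**Related works.** The closest work is Maran et al. [2024], whose stochastic model is the case $d=1$. We take two ideas from it: reading information from the history of the ranking, and proving lower bounds against a noiseless instance whose ranking never changes. Liu et al. [2026] study adversarial scalar utilities under Plackett–Luce rankings. In dueling bandits [Yue et al., 2012] and random utility models [Alovisetti et al., 2026], each comparison has fresh noise, so the persistent errors studied here do not arise. Sub-sampling algorithms [Baransi et al., 2014, Chan, 2020] also compare empirical means, but they choose which samples enter each comparison.

Our regret is the scalarized regret of multi-objective bandits [Drugan and Nowé, 2013]. Busa-Fekete et al. [2017] and Cassel et al. [2018] instead apply a nonlinear criterion to the pooled outcomes. All three works assume numerical feedback.

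The Beurling estimate for random walks is due to Kesten [1987] and was extended by Lawler and Limic [2004]. Perturbed harmonic functions are a standard tool for exit times from cones [MacPhee et al., 2013, Denisov and Wachtel, 2015], and we use them too. The constants in these works depend on the walk. A minimax bound needs constants that hold for all bounded step distributions at once.

**Paper structure.** Section 2 defines the model. Section 3 treats bounded outcomes and Section 4 treats Gaussian outcomes. Appendices A–D contain the full proofs.

## 2 Problem formulation

For a vector $y$, we write $\min y$ and $\max y$ for its smallest and largest coordinates. The all-ones vector is $\mathbf 1$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Setting and interaction.** There are $n\ge2$ arms and a known horizon $T\ge n$. Successive pulls of arm $i$ produce i.i.d. outcomes $X_{i,1},X_{i,2},\ldots\in[0,1]^d$ with mean $\mu_i$. The coordinates of an outcome may be dependent.

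The evaluator has a utility $U:[0,1]^d\to[0,1]$. For a constant $\gamma\in(0,1]$, it satisfies
$$\gamma\,\min(y'-y)\ \le\ U(y')-U(y)\ \le\ \max(y'-y)\qquad\text{whenever } y\le y' \text{ coordinatewise}.\tag{1}$$
Weighted averages, generalized Gini indices and the max-min utility $U(y)=\min y$ satisfy (1) with $\gamma=1$. We do not assume concavity or smoothness.

The *value* of arm $i$ and its *score* after $k$ pulls are
$$u_i=U(\mu_i),\qquad s_i(k)=U\Big(\frac1k\sum_{t\le k}X_{i,t}\Big).$$
Let $Z_i$ be the current number of pulls of arm $i$. In round $t$, the learner pulls an arm $i_t$ and then observes only the ranking of the scores $s_i(Z_i)$. Following Maran et al., unpulled arms have score $0$ and ties favor the lower index. We call the top-ranked arm the *leader*.

**Example.** Let $d=2$ and $U=\min$. Arm 1 always yields $(\frac12,\frac12)$. Arm 2 yields $(1,1)$ with a small probability $q$, and otherwise yields $(1,0)$ or $(0,1)$ with equal probabilities. Arm 2 is better by $q/2$, and each of its attributes fluctuates like a nearly fair coin. Still, it cannot overtake arm 1 before its first $(1,1)$, because until then its two empirical means sum to one.

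**Policies and regret.** A policy chooses each arm from the past pulls and rankings, possibly at random. With $u^*=\max_iu_i$ and $\Delta_i=u^*-u_i$, its regret is
$$R_T=\mathbb E\sum_{t\le T}\Delta_{i_t}.$$
The minimax regret $\mathfrak R_d(n,T)$ is the infimum over policies of the supremum of $R_T$ over outcome distributions and utilities satisfying (1).

## 3 Analysis with bounded outcomes

By (1), $U$ is $1$-Lipschitz in the sup norm. Let $w=\sqrt{2\log(2dT)}$. By Hoeffding's inequality, the event
$$\mathcal G=\big\{\,|s_i(k)-u_i|\le w/\sqrt k\ \text{ for all } i\le n,\ k\le T\,\big\}\tag{2}$$
has probability at least $1-1/T$. A learner who sees the scores can therefore run UCB with index $s_i(Z_i)+w/\sqrt{Z_i}$, and suffers regret $O(w\sqrt{nT})$ for every $d$.

Our main result concerns a learner who sees only the ranking. It uses the following exponents.

| Attributes | $p_d$ | $\kappa_d=(1+p_d)/2$ | $\beta_d=1/(1+\kappa_d)$ |
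|---|---|---|---|
| $d=1$ | $1$ | $1$ | $1/2$ |
| $d=2$ | $1/2$ | $3/4$ | $4/7$ |
| $d\ge3$ | $0$ | $1/2$ | $2/3$ |

**Theorem 1 (Minimax regret).** *For all $d\ge1$ and $T\ge n\ge2$,*
$$\frac{c}{\log^{3/2}T}\;n^{1-\beta_d}T^{\beta_d}\ \le\ \mathfrak R_d(n,T)\ \le\ \frac C\gamma\,\log^6(2dT)\;n^{1-\beta_d}T^{\beta_d}.$$
*The lower bound holds for the known utility $U=\min$, and for $d\le2$ it holds without the logarithm. The upper bound is attained by a deterministic policy that observes only the leader and knows neither $U$ nor $\gamma$.*

### 3.1 Instance-independent lower bound

In this subsection $U=\min$. A *constant arm* of value $v$ always yields $v\mathbf 1$.

**Definition 1 (Hidden arm).** An arm is *$(m,\Delta,\zeta)$-hidden* if its value is $\frac12+\Delta$ and
$$\mathbb P\big(\tfrac14\le s(k)\le\tfrac12\ \text{ for all } k\le m\big)\ge\zeta .$$

Let $\mathcal P_0$ be the instance of constant arms in which arm 1 has value $\frac12$ and all others have value $\frac14$.

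**Lemma 1.** *Suppose that an $(m,\Delta,\zeta)$-hidden arm exists, with $m\le T/2$. Any policy with $R_T\le(n-1)m/8$ on $\mathcal P_0$ has $R_T\ge T\Delta\zeta/4$ on some instance made of that arm and constant arms.*

Additional attributes let an arm hide a larger advantage.

**Lemma 2.** *For all large $m$, there are $(m,\Delta,\zeta)$-hidden arms with*
$$\Delta\zeta\ge\frac cm\ \ (d=1),\qquad \Delta\zeta\ge\frac c{m^{3/4}}\ \ (d=2),\qquad \Delta\zeta\ge\frac c{m^{1/2}\log^{3/2}m}\ \ (d\ge3).$$

For $d=2$ we rescale the arm in the Example. For $d\ge3$ we use three attributes with a constant sum. The score then approaches the value only when a planar walk returns close to the origin, and such returns can take very long.

### 3.2 Instance-independent upper bound

This subsection applies to arbitrary random score sequences $s_i(\cdot)$ with values $u_i\in[0,1]$. We denote a fixed optimal arm by $*$.

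**Definition 2 (Recovery exponent).** An instance has *recovery exponent* $p\in[0,1]$ with constant $B\ge1$ if, for all $x\in(0,1]$, $r\ge1$ and integers $1\le b\le T$,
$$\mathbb P\Big(s_*(k)\le u^*-x+\frac rk\ \text{ for all } k\le b\Big)\le B\Big(\frac r{xb}\Big)^p.\tag{3}$$

The term $r/k$ allows for error in the score of a competing arm. Algorithm 1 keeps that error small by sampling the leader much more than the other arms. It also stores a *mark* $a_i$, the count at which arm $i$ last led. Arms with larger marks receive more exploration.

> **Algorithm 1: Last-Lead Quotas (LLQ)**
>
> **Input:** $\kappa\in[\frac12,1]$ and a power of two $m$ with $nm^{2\kappa}\le T$.
>
> 1. Pull each arm once and set every mark $a_i$ to $1$.
> 2. For each stage $j=1,2,4,\ldots,m$, let $K_j=\min\{j^2,\lfloor m^{2\kappa}\rfloor\}$ and repeat:
>    - Let $i$ be the leader, and set $a_i\leftarrow Z_i$.
>    - If $Z_i<K_j$, pull $i$.
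>    - Otherwise, if some arm $i'$ has $Z_{i'}<\min\{K_j,\ j\,a_{i'}^{\kappa/2}\}$, pull the first such arm.
>    - Otherwise, name $i$ the *champion* of stage $j$ and end the stage.
> 3. Pull the champion of stage $m$ in all remaining rounds.

No count exceeds $K_j$ during stage $j$, so the stages take at most $nK_m\le T$ rounds.

**Theorem 2 (Regret from recovery).** *Suppose that the event (2) has probability at least $1-1/T$ for some $w\ge1$, and that (3) holds. Then LLQ with $\kappa=(1+p)/2$ satisfies*
$$R_T\le CBw\log^3(T)\,\big(nm+Tm^{-\kappa}\big).$$
*If $m>4w^2/\Delta_i^2$ for every suboptimal arm $i$, it also satisfies $R_T\le1+72w^2m\sum_{i:\Delta_i>0}1/\Delta_i$.*

*Proof. (Sketch)* If the champion of stage $j$ is poor, the optimal arm has stayed below an accurate leader ever since its last lead. Condition (3) then bounds the champion's expected gap by $\tilde O(j^{-\kappa})$. An arm that leads at count $a$ has outscored a champion of a stage of order at least $\sqrt a$. Its gap is therefore about $a^{-\kappa/2}$ at most, so its $m\,a^{\kappa/2}$ pulls cost $\tilde O(m)$. Appendix B gives the details. $\square$

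### 3.3 The recovery exponent of monotone utilities

A score is at least its value when every attribute is at or above its mean. The next inequality bounds the wait for two attributes to recover together.

**Theorem 3 (Quadrant inequality).** *Let $S_k$ be a random walk from the origin with i.i.d. centered steps in $[-1,1]^2$. For all $x\in(0,1]$, $r\ge1$ and integers $b\ge1$,*
$$\mathbb P\big(\min S_k+kx\le r\ \text{ for all } k\le b\big)\le C\log^2(3b)\sqrt{\frac r{xb}} .$$

*Proof. (Sketch)* A linear change of variables makes the walk isotropic. The quadrant may become an arbitrarily thin wedge, but it contains a half-line that the walk cannot jump over without entering the wedge. Before the drift matters, we control the walk with $\operatorname{Re}\sqrt z$, which is harmonic off a half-line. Afterwards the walk must avoid a whole line, and a one-dimensional martingale suffices. The unknown variances cancel between the two phases. Appendix C gives the details. $\square$

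**Lemma 3.** *Every instance of Section 2 has recovery exponent $p_d$ with $B\le C\gamma^{-1}\log^2T$.*

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 and Lemma 3, with $m$ the largest power of two not exceeding $(T/n)^{\beta_d}$. This choice is admissible because $2\kappa_d\beta_d\le1$.

For the lower bound, apply Lemmas 1 and 2 with $m=\lceil(T/n)^{\beta_d}\rceil$ when $T/n$ exceeds a large constant. Otherwise take $m=1$ and an arm that yields $\frac12\mathbf 1$ or $\mathbf 1$ with equal probabilities. Lemma 1 then gives regret at least $cn$, which suffices. $\square$

The slower rates require a utility that is neither convex nor smooth.

**Corollary 1.** *Suppose that $U(y)\ge u^*+\langle g,y-\mu_*\rangle-L\|y-\mu_*\|_\infty^2$ for all $y$, where $\|g\|_1\le1$ and $L\ge0$. Then LLQ with $\kappa=1$ and $m\asymp\sqrt{T/n}$ has regret $\tilde O((1+L)\sqrt{nT})$ for every $d$. This covers convex utilities and utilities with Lipschitz gradient.*

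### 3.4 Instance dependent/independent trade-off

For scalar rewards, Maran et al. proved that an instance-dependent exponent $\alpha$ and an instance-independent exponent $\beta$ must satisfy $2\alpha+\beta\ge1$. The exact frontier is $\kappa_d\alpha+\beta=1$.

**Corollary 2.** *Fix $n$, $d$, $\gamma$ and $\alpha\in(0,\beta_d]$. Among policies with regret at most $T^{\alpha+o(1)}$ on every fixed instance, the best worst-case regret is $T^{1-\kappa_d\alpha+o(1)}$.*

*Proof.* By Theorem 2, LLQ with $m\asymp(T/n)^\alpha$ attains both bounds. Conversely, $\mathcal P_0$ is a fixed instance. Lemmas 1 and 2 therefore apply with $m=\lceil T^{\alpha+\epsilon}\rceil$, for every small $\epsilon>0$ and all large $T$. $\square$

## 4 Analysis with Gaussian outcomes

Theorem 1 takes the worst case over the dependence between attributes. Fixing that dependence produces intermediate rates.

Let $d\ge2$, let $U=\min$, and fix a positive definite matrix $\Sigma$. Arm $i$ has outcomes $\mathcal N(\mu_i,\sigma_i^2\Sigma)$, with unknown $\mu_i\in[0,1]^d$ and $\sigma_i\in[0,1]$. Consider the cone
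$$\mathcal K=\{z\in\mathbb R^d:\min(\Sigma^{1/2}z)<0\}.$$
Let $\Lambda$ be the first Dirichlet eigenvalue of the spherical Laplacian on $\mathcal K\cap\mathbb S^{d-1}$, and let $p>0$ solve $p(p+d-2)=\Lambda$. Since $\mathcal K$ contains a half-space, $p\le1$.

**Theorem 4.** *The minimax regret over this class is $\tilde\Theta(n^{1-\beta}T^\beta)$ with $\beta=2/(3+p)$. The hidden constants depend on $\Sigma$.*

For two attributes with correlation $\varrho$, the cone has angle $\pi+\arccos\varrho$, so $p=\pi/(\pi+\arccos\varrho)$. Independent attributes give regret $\tilde\Theta(n^{5/11}T^{6/11})$. As $\varrho$ ranges over $(-1,1)$, the exponent takes every value in $(\frac12,\frac47)$.

We leave the sharp logarithmic factors open. Our lower bounds also use arms with different noise levels, so they do not settle the case of a common known noise level.

## A Proofs of the lower bounds

### A.1 Proof of Lemma 1

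Every positive gap in $\mathcal P_0$ equals $\frac14$. Hence some arm $i\ge2$ is pulled at most $m/2$ times in expectation, and so at most $m$ times with probability at least $\frac12$. This event depends only on the policy's internal randomness.

Define $\mathcal P_i$ as follows. Arms below $i$ are constant with value $\frac12$, arm $i$ is hidden, and arms above $i$ are constant with value $\frac14$. Run the policy on both instances with the same internal randomness.

Suppose that the first $m$ scores of arm $i$ lie in $[\frac14,\frac12]$. While $Z_i\le m$, both rankings list the pulled arms in index order, followed by the unpulled arms in index order. The two runs therefore coincide, with at most $m$ pulls of arm $i$, with probability at least $\zeta/2$. On that event, at least $T/2$ pulls in $\mathcal P_i$ have gap at least $\Delta$. $\square$

### A.2 Proof of Lemma 2

**One attribute.** Let the outcome be $1$ with probability $1/(2m)$ and $\frac12$ otherwise. Then $\Delta=1/(4m)$, and we can take $\zeta=\frac12$.

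**Two attributes.** Let $k_0=\lceil\sqrt m\rceil$ and $q=1/(2k_0)$. The outcome is $\frac14\mathbf 1+\frac12\xi$, where $\xi$ is distributed as arm 2 in the Example. Then $\Delta=q/4$, and the score is always at least $\frac14$.

Let $G_k$ be the number of zeros minus the number of ones among the first $k$ second coordinates of $\xi$. The score is at most $\frac12$ if $G_k\ge0$, and also if $(1,1)$ has not yet occurred.

With probability at least $\frac12$, the first $k_0$ pulls contain no $(1,1)$. Conditionally on this, $G$ is a symmetric walk up to time $k_0$, so $G_{k_0}\ge g:=\lceil\sqrt{k_0}/2\rceil$ with probability at least $c$. Afterwards $G$ steps up with probability $(1-q)/2$.

Let $A$ be the event that a walk started at $g$ stays nonnegative for $m$ steps, and let $Y$ be its endpoint. Under the symmetric law $\mathbb P_0$, reflection gives $\mathbb P_0(A)\ge cg/\sqrt m$. Optional stopping at $-1$ then gives
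$$\mathbb E_0[Y+1\mid A]=(g+1)/\mathbb P_0(A)\le C\sqrt m .$$
On $A$, the density of the biased law with respect to $\mathbb P_0$ is
$$(1-q^2)^{m/2}\Big(\frac{1-q}{1+q}\Big)^{(Y-g)/2}\ge\tfrac34\,e^{-2qY}.$$
By Jensen's inequality and $q\sqrt m\le\frac12$, the biased walk satisfies $A$ with probability at least $cg/\sqrt m$. Thus we can take $\zeta=cm^{-1/4}$, while $\Delta\ge cm^{-1/2}$.

**Three or more attributes.** Let $e_1,e_2,e_3$ be planar unit vectors at mutual angles of $120^\circ$. Every $y\in\mathbb R^2$ satisfies $\min_l\langle y,e_l\rangle\le-|y|/2$.

Let $\xi$ be a standard planar Gaussian vector, and let $\tilde\xi$ equal $\xi$ if $|\xi|\le2\sqrt{\log m}$ and $0$ otherwise. Set $\sigma=1/(8\sqrt{\log m})$ and $\Delta=\sigma/(2\sqrt m)$. The outcome is
$$\big(\tfrac12+\Delta\big)\mathbf 1+\sigma\big(\langle\tilde\xi,e_1\rangle,\langle\tilde\xi,e_2\rangle,\langle\tilde\xi,e_3\rangle,0,\ldots,0\big)\in[\tfrac14,1]^d .$$
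Its value is $\frac12+\Delta$. Except with probability $1/m$, none of the first $m$ samples is truncated. In that case $s(k)\le\frac12$ whenever the average $\bar\xi_k$ of the first $k$ samples satisfies $\sqrt m\,|\bar\xi_k|\ge1$.

Let $W$ be a standard planar Brownian motion. Comparing covariances shows that $(\sqrt m\,\bar\xi_k)_{k\le m}$ has the law of $(W_{m/k})_{k\le m}$. It therefore suffices that $|W_t|\ge1$ on $[1,m]$.

We have $|W_1|\ge e$ with probability $c$. Since $\log|z|$ is harmonic, $W$ then reaches radius $m$ before radius $1$ with probability at least $1/\log m$. By Doob's inequality, it reaches radius $m$ by time $m$ with probability at most $2/m$. Hence we can take $\zeta=c/\log m-3/m$. $\square$

## B Proof of Theorem 2

The definition of $K_j$ gives
$$K_j\ge j,\qquad K_{j/2}\ge K_j/4,\qquad K_j^{-1/2}\le2j^{-\kappa},\qquad K_j^{-1/2}\le j^{-1}+2m^{-\kappa}.$$
Marks never decrease. Let $D_j$ be the gap of the champion of stage $j$.

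### B.1 The gap of a champion

**Lemma 4.** *Every stage $J$ satisfies $\mathbb E[D_J\mathbf 1_{\mathcal G}]\le CBw\log^2(T)\,J^{-\kappa}$.*

*Proof.* We work on $\mathcal G$. At the end of stage $J$, let $h$ be the top score, and let $a\le b$ be the mark and the count of arm $*$. Put $\delta=u^*-h-4wm^{-\kappa}$. The champion has count $K_J$, and $h\ge s_*(b)$. Hence
$$D_J\le\min\{\delta,1\}+6wJ^{-\kappa},\qquad\delta\le w/\sqrt b.\tag{4}$$

Fix $x\in(2wJ^{-\kappa},1]$ and suppose that $\delta\ge x$. By (4), $b<K_J$. Since the stage has ended, $b\ge Ja^{\kappa/2}$. We claim that
$$s_*(k)\le u^*-x+2w\sqrt a/k\qquad\text{for all } k\le b.\tag{5}$$

- If $k\le a$, then $s_*(k)-u^*+x\le w/\sqrt k+w/\sqrt b\le2w\sqrt a/k$.
- If $k=b$, then $s_*(b)\le h\le u^*-x$.
- If $a<k<b$, consider the moment, in a stage $j\le J$, when arm $*$ was selected for its $(k+1)$-th pull. It was not the leader, since otherwise its mark would be at least $k$. Thus $k<ja^{\kappa/2}\le j\sqrt a$, and the leader had count $K_j$. That leader's score later changed by at most $2w/\sqrt{K_j}$, and it was at most $h$ at the end of stage $J$. Therefore
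$$s_*(k)\le h+2w/j+4wm^{-\kappa}\le u^*-\delta+2w\sqrt a/k .$$

This proves (5). Let $v$ be the power of two with $v\le a<2v$, and let $b_v=\lceil Jv^{\kappa/2}\rceil\le b$. Then $b_v\le\min\{T,w^2/x^2\}$, and the event in (3) occurs with $r=3w\sqrt v$ and horizon $b_v$. A union bound over such $v$ gives
$$x\,\mathbb P(\mathcal G,\ \delta\ge x)\le\sum_vBx^{1-p}\Big(\frac{3w\sqrt v}{b_v}\Big)^p\le3Bw\sum_vv^{p/2}b_v^{-\kappa}\le3BwJ^{-\kappa}\sum_vv^{(p-\kappa^2)/2}.$$
Since $\kappa^2-p=(1-\kappa)^2\ge0$, the last sum is at most $\log_2(2T)$. Divide by $x$, integrate over $x\in(2wJ^{-\kappa},1]\subseteq[1/T,1]$, and apply (4). $\square$

### B.2 Regret bound

Let $\bar D=\max_jj^\kappa D_j$. Lemma 4 gives $\mathbb E[\bar D\mathbf 1_{\mathcal G}]\le CBw\log^3T$. The complement of $\mathcal G$ contributes at most $1$ to the regret, so we again work on $\mathcal G$.

Let $a$ and $Z$ be the mark and the count of an arm $i$ at the end of stage $m$. The rule that selected its last pull shows that $Z\le1+\max\{a,ma^{\kappa/2}\}$. Since $a\le m^{2\kappa}$, we have $a^{1-\kappa/2}\le m^{2\kappa-\kappa^2}\le m$. Therefore
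$$Z\le2ma^{\kappa/2}.\tag{6}$$

If $a=1$, then $\Delta_iZ\le2m$. Otherwise arm $i$ led with count $a$ in some stage $j\ge2$, where $a\le K_j\le j^2$. Its score was then at least that of the previous champion, whose count was at least $K_{j/2}\ge a/4$. Hence
$$\Delta_i\le D_{j/2}+3w/\sqrt a.\tag{7}$$
As $a^{\kappa/2}\le\min\{j^\kappa,\sqrt a\}$, inequalities (6) and (7) give $\Delta_iZ\le2m(2\bar D+3w)$.

The remaining rounds cost at most $TD_m\le Tm^{-\kappa}\bar D$. Summing over the arms and taking expectations proves the first bound.

For the second bound, every arm has at least $j$ pulls at the end of stage $j$, so $D_j\le2w/\sqrt j$. Then (7) and $j\ge\sqrt a$ give $\Delta_i\le6wa^{-1/4}$, which also holds when $a=1$. By (6), $\Delta_iZ\le72w^2m/\Delta_i$. Finally, the assumption on $m$ forces $D_m=0$. $\square$

## C Proofs of the recovery estimates

### C.1 Walks avoiding a half-line

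We identify $\mathbb R^2$ with $\mathbb C$, use the principal square root, and write $\nabla^2$ for the Laplacian.

**Lemma 5.** *Let $z_k$ be a planar walk from a fixed point $z_0\notin(-\infty,0]$. Its steps are i.i.d. and centered, with modulus at most $5$ and covariance $\phi^2I$. Let $N\le b$ be a stopping time such that the segment $[z_k,z_{k+1}]$ avoids $(-\infty,0]$ whenever $k<N$. Then*
$$\mathbb E\operatorname{Re}\sqrt{z_N}\le\sqrt{|z_0|}+C\log(2+|z_0|+b).$$

*Proof.* A step $\eta$ satisfies $\mathbb E|\eta|^3\le10\phi^2$. If $f$ is smooth near all possible segments $[z,z+\eta]$, Taylor's formula gives
$$\Big|\mathbb Ef(z+\eta)-f(z)-\tfrac12\phi^2\nabla^2f(z)\Big|\le C\phi^2\sup\|D^3f\|,\tag{8}$$
where the supremum is over those segments.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Let $F(z)=\chi(|z|)\operatorname{Re}\sqrt z$. Off the half-line, $\operatorname{Re}\sqrt z$ is harmonic, so $|\nabla^2F|+\|D^3F\|\le C(1+|z|)^{-5/2}$ there. By (8),
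$$\mathbb EF(z_N)\le F(z_0)+C\Gamma,\qquad\text{where}\quad\Gamma=\mathbb E\sum_{k<N}\phi^2(1+|z_k|)^{-5/2}.$$

To bound $\Gamma$, put $q=1+|z|^2$ and $\Psi(z)=\log(1+q^{1/4})$. This function is smooth on the whole plane. It satisfies $\|D^3\Psi\|\le Cq^{-3/2}$ and
$$\nabla^2\Psi=\frac{q^{1/4}}{1+q^{1/4}}\cdot\frac1{q^2}+\frac{q^{1/4}}{(1+q^{1/4})^2}\cdot\frac{|z|^2}{4q^2}\ \ge\ \frac1{16}\,q^{-5/4}.$$
Apply (8) to $\Psi(z/A)$. The Laplacian carries a factor $A^{-2}$ and the remainder a factor $A^{-3}$. For a large absolute constant $A$, the expected increment is therefore at least $c\phi^2(1+|z|)^{-5/2}$. Summing gives
$$\Gamma\le C\,\mathbb E\Psi(z_N/A)\le C\log(2+|z_0|+b).$$
Since $\operatorname{Re}\sqrt z\le F(z)+\sqrt2$, the lemma follows. $\square$

### C.2 Proof of Theorem 3

Let $\ell=\log(3b)$. We may assume $xb\ge4\ell^4r$, since otherwise the bound is trivial. We may also discard events of probability $O(1/b)$.

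If $xr>1$, Chebyshev's inequality at time $b$ gives
$$\mathbb P(\min S_b\le-xb/2)\le\frac8{x^2b}\le\frac{8r}{xb},$$
which suffices. From now on, $xr\le1$.

**Step 1: Removing degeneracy.** Add to each coordinate an independent symmetric walk with steps $\pm\sqrt{xr}$, and call the result $Y_k=(Y^1_k,Y^2_k)$. For either added walk $\tilde S$, the process $\exp((\tilde S_k-kx/2)/r)$ is a supermartingale. So, except with probability $e^{-\ell}$, we have $\tilde S_k\le kx/2+r\ell$ for all $k$. It thus suffices to bound the probability of
$$E=\{\min Y_k+kx/2\le2r\ell\ \text{ for all } k\le b\}.$$

By symmetry, assume that the steps of $Y^1$ have the larger variance, $\sigma^2$. Let $\omega\in[-1,1]$ be the covariance of the two coordinates of a step, divided by $\sigma^2$. Set
$$H_k=Y^1_k,\qquad V_k=Y^2_k-\omega Y^1_k .$$
The steps of $H$ and $V$ are uncorrelated, and they are bounded by $2$ and $4$, respectively. The step variance $\phi^2$ of $V$ satisfies $xr\le\phi^2\le\sigma^2$.

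Let $\lambda=2r\ell+3$. If $|H_k-\lambda|\le2$, then $Y_k^1>2r\ell$, so the inequality in $E$ must hold for $Y_k^2$. Thus, on $E$ and for $k\le b$,
$$|H_k-\lambda|\le2\quad\Longrightarrow\quad V_k+kx/2\le2\lambda.\tag{9}$$

**Step 2: A half-line, then a line.** Let $M=\ell\phi^2/x$, so that $M\ge r\ell\ge\lambda/5$. Let $\vartheta=x/(4\phi^2)\le\frac14$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $\exp(-\vartheta(V_k+kx/4))$ is a supermartingale. So, except with probability $e^{-\ell}$,
$$V_k+kx/2\ge kx/4-4M\qquad\text{for all } k .$$
The right side exceeds $2\lambda$ when $k\ge k_1:=\lceil60M/x\rceil$. Define
$$\tau=\min\big\{k:\ |H_k-\lambda|\le2,\ \text{ and either } V_k>2\lambda\ \text{ or }\ k\ge k_1\big\}.$$
By (9), $\mathbb P(E)\le\mathbb P(\tau>b)+e^{-\ell}$.

**Step 3: Before time $k_1$.** Consider the complex walk
$$z_k=(2\lambda+5-V_k)+\mathrm i\,\frac\phi\sigma(\lambda-H_k).$$
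Its steps have modulus at most $5$ and covariance $\phi^2I$, and $|z_0|\le4\lambda$.

Let $k<\tau$. If $|H_k-\lambda|>2$, the next step cannot reach the real axis. Otherwise $\operatorname{Re}z_k\ge5$, and the next step stays in the open right half-plane. Lemma 5 therefore applies to $N=\min\{\tau,k_1,b\}$ and gives
$$\mathbb E\operatorname{Re}\sqrt{z_N}\le C(\sqrt\lambda+\ell)\le C\ell\sqrt r .$$

For fixed $K\le b$, the maximal Bernstein inequality gives $\max_{k\le K}|z_k-z_0|\le C(\phi\sqrt{K\ell}+\ell)$, except with probability $b^{-4}$. We have $\phi^2k_1\ell\le61M^2$ and $\phi\sqrt{b\ell}\ge r\ell$. So, except with probability $2b^{-4}$,
$$|z_N|\le CM\qquad\text{and}\qquad\max_{k\le b}|z_k|\le C\phi\sqrt{b\ell}.\tag{10}$$
On the exceptional event we use the deterministic bound $|z_k|\le Cb$.

Put $y_k=|\operatorname{Im}z_k|$. Since $|\operatorname{Im}z|\le2\sqrt{|z|}\operatorname{Re}\sqrt z$, we obtain
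$$\mathbb Ey_N\le C\ell\sqrt{Mr}.$$

**Step 4: After time $k_1$.** If $k_1\le k<\tau$, then $|H_k-\lambda|>2$, so the next step preserves the sign of $\operatorname{Im}z_k$. The increments of $y_k$ are therefore conditionally centered at these times, and $\mathbb Ey_{\tau\wedge b}=\mathbb Ey_N$.

Also, $y_k^2-\phi^2k$ is a martingale. With (10), this gives
$$\phi^2b\,\mathbb P(\tau>b)\le\mathbb Ey_{\tau\wedge b}^2\le C\phi\sqrt{b\ell}\;\mathbb Ey_N+Cb^{-2}\le C\phi^2\ell^2\sqrt{br/x}.$$
The last inequality uses $M=\ell\phi^2/x$ and $\phi^2b\ge1$. Dividing by $\phi^2b$ completes the proof. $\square$

### C.3 Proofs of Lemma 3 and Corollary 1

First let $S_k$ be a scalar walk with i.i.d. centered steps in $[-1,1]$, and let $\tau$ be the first time that $S_k+kx>r$. Wald's identity gives $x\,\mathbb E[\tau\wedge b]\le r+2$. Hence
$$\mathbb P(S_k+kx\le r\ \text{ for all } k\le b)\le\frac{3r}{xb}.\tag{11}$$

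*Proof of Lemma 3.* Let $S_k=\sum_{t\le k}(X_{*,t}-\mu_*)$ and $v=\min S_k/k$. Condition (1) gives $s_*(k)-u^*\ge\min\{v,\gamma v\}$. When $v<0$, this follows by comparing both the empirical and the true mean with their coordinatewise minimum.

If $v+x\ge0$, then $\gamma(v+x)\le\min\{v,\gamma v\}+x$. Thus $s_*(k)\le u^*-x+r/k$ implies $\min S_k+kx\le r/\gamma$. This conclusion is trivial when $v+x<0$.

Now use (11) for $d=1$ and Theorem 3 for $d=2$. For $d\ge3$ we have $p_d=0$, and (3) holds with $B=1$. $\square$

*Proof of Corollary 1.* With probability at least $1-1/T$, we have $\|S_k/k\|_\infty^2\le w^2/k$ for all $k\le T$. The event in (3) then implies $\langle g,S_k\rangle+kx\le r+Lw^2$ for all $k\le b$. By (11), condition (3) holds with $p=1$ and $B=4+3Lw^2$. Apply Theorem 2. $\square$

## D Proof for Gaussian outcomes

In this appendix, constants may depend on $\Sigma$. We use the following result of DeBlassie [1987] and Bañuelos and Smits [1997]. Consider a cone over a connected open proper subset of the sphere that is regular for the Dirichlet problem. Standard Brownian motion started at a fixed interior point stays in the cone until time $t$ with probability asymptotic to a positive constant times $t^{-p/2}$, with $p$ defined as in Section 4.

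The cone $\mathcal K$ is the complement of a closed simplicial cone, so it satisfies these hypotheses. Let $W$ be a Brownian motion with covariance $\Sigma$. By scaling,
$$Q(y,t):=\mathbb P(\min W_s<y\ \text{ for all } s\le t)\asymp\min\{1,(y/\sqrt t)^p\}\qquad(y,t>0).\tag{12}$$

**Upper bound.** Gaussian tail bounds give (2) with $w=C\sqrt{\log T}$. Write $\sigma=\sigma_*$ and $\ell=\log(3b)$. To check (3), we may assume $xb\ge2r$. Represent the centered sums of arm $*$ as $\sigma W_k$. The event in (3) then implies $\sigma\min W_k\le r-kx$ for all $k\le b$.

If $\sigma\le cx\sqrt{b/\ell}$ for a small enough $c$, the inequality at $k=b$ has probability at most $1/b$.

Otherwise, we use that $W$ oscillates by less than $C\sqrt\ell$ on every interval $[k-1,k]$ with $k\le b$, except with probability $1/b$. By (12), the probability in (3) is at most
$$Q\big(r/\sigma+C\sqrt\ell,\ b\big)+\frac1b\le C\Big(\frac{r\ell}{xb}\Big)^p.$$
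Thus (3) holds with $B=C\log T$. Theorem 2 with $m\asymp(T/n)^\beta$ gives the upper bound.

**Lower bound.** Constant arms belong to the class, so Lemma 1 applies. For large $m$, let $\sigma=c/\sqrt{\log m}$, $\epsilon=1/\sqrt{m\log m}$ and $\Delta=\sigma\epsilon$. The arm $\mathcal N((\frac12+\Delta)\mathbf 1,\sigma^2\Sigma)$ has score
$$s(k)=\tfrac12+\sigma\min(W_k+k\epsilon\mathbf 1)/k .$$

Consider the event that $\min W_k\le0$ for all $k\le m$. Conditioning on $W_1\le-\mathbf 1$ and using (12), we see that its probability is at least $cm^{-p/2}$. This remains true after adding the requirement $|W_m|\le C\sqrt{m\log m}$, which fails with probability at most $m^{-2}$.

On the resulting set of paths, the density for adding the drift $\epsilon\mathbf 1$ is
$$\exp\Big(\epsilon\langle\Sigma^{-1}\mathbf 1,W_m\rangle-\tfrac12m\epsilon^2\langle\Sigma^{-1}\mathbf 1,\mathbf 1\rangle\Big)\ge c .$$
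Hence $s(k)\le\frac12$ for all $k\le m$ with probability at least $cm^{-p/2}$.

If the constant in $\sigma$ is small, all coordinates of the first $m$ outcomes exceed $\frac14$ except with probability $m^{-2}$. The arm is therefore hidden with $\Delta\zeta\ge cm^{-(1+p)/2}/\log m$. Lemma 1 with $m=\lceil(T/n)^\beta\rceil$ gives the lower bound when $T/n$ is large. For bounded $T/n$, use $m=1$ and the arm $\mathcal N(\mathbf 1,\Sigma)$. $\square$
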